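# Designing Threshold Net Architectures with Fewest Edges Is $\Sigma_4^p$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how hard it is to find a smallest neural net architecture that can represent every concept in a given class exactly. The nets are feedforward nets of linear threshold units, and size is the number of edges. The class is given by a modular architecture, in which some nodes are hardwired and the others are trainable. Our main result is that, for boolean inputs, the problem is complete for $\Sigma_4^p$, the fourth level of the polynomial-time hierarchy. Lin and Vitter showed that the problem is $\mathcal{NP}$-hard, and that it lies in $\Pi_3^p$ when size is the number of nodes. Minimizing edges is therefore strictly harder than minimizing nodes, unless the hierarchy collapses.

We also ask whether design becomes easier when the architecture may be non-optimal. For boolean inputs and a budget of $K$ edges, the problem stays $\Sigma_4^p$-hard if $K^{1-\epsilon}$ extra edges are allowed, but it falls into $\Pi_3^p$ if $O(K\log K)$ edges are allowed. For real inputs, it is $\Sigma_4^p$-hard to approximate the optimum even within a factor $N^\epsilon$, where $N$ is the length of the instance and $\epsilon>0$ is a constant.

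## 1 Introduction

A neural net is built in two stages. The designer fixes the wiring, knowing only a class of possible concepts, and the trainer later chooses weights for one concept. Judd [1988], Blum and Rivest [1988], and Lin and Vitter [1991] showed that the second stage is $\mathcal{NP}$-complete. In this paper we determine the complexity of the first stage, for threshold nets with boolean inputs whose cost is their number of connections.

Lin and Vitter [1991] formalized design as the OPTIMAL NET ARCHITECTURE problem. They proved that it is $\mathcal{NP}$-hard and in $\Pi_3^p$, and remarked that their result does not depend on the size measure. Their upper bound, however, uses a special feature of counting nodes: the fully connected architecture with $K$ nodes can imitate every other one, so the designer has nothing to choose. When edges are counted, the designer must decide where to put them before the concept is known.

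Second-level completeness is known for minimizing a single DNF formula [Umans 2001] and, under Turing reductions, a single general formula [Buchfuhrer and Umans 2011]. For ReLU nets, Lee [2026] proves that minimizing the number of neurons in two hidden layers is $\mathcal{NP}$-hard, and Myrisiotis [2026] proves that building a net for one boolean function from a prescribed multiset of weights is $\Sigma_2^p$-complete. For succinctly given classes of functions, Schaefer [1999] shows that deciding the VC dimension is $\Sigma_3^p$-complete. Complete problems for higher levels are usually obtained by writing more rounds of a game into the problem statement (see, for example, [Grüne et al 2026]). Here the fourth level arises from an ordinary minimization problem.

Section 2 gives the model. In Section 3 we prove our main result, that edge-optimal design for boolean inputs is $\Sigma_4^p$-complete. It follows that the $\Pi_3^p$ upper bound does not extend to edges, unless the hierarchy collapses to its third level. The main difficulty is that a competing architecture may have any height, any wiring, and arbitrary real weights. We use a sharp count of threshold functions to show that every nearly optimal architecture for our class has essentially one shape, and we then read a truth assignment from its wiring.

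Lin and Vitter also observed that a non-optimal net can be easier to train. In Section 4 we prove a counterpart for design with boolean inputs: a logarithmic factor of slack removes a level of the hierarchy. In Section 5 we show that, for real inputs, fourth-level hardness survives even a small polynomial factor of slack. The appendix settles two related problems from their list.

## 2 The Neural Net Design Model

We use the modular model of [Lin and Vitter 1991]. The inputs of a net are either all boolean or all real. We write $[P]$ for the truth value, 0 or 1, of a statement $P$. Logarithms are base 2.

**Definition 1** A *threshold function* has the form $[w\cdot x\ge\theta]$, with real $w$ and $\theta$. An *architecture* $F$ is a directed acyclic graph with ordered input nodes and one output node, in which each non-input node is either *hardwired* to a threshold function of its predecessors or is *undefined*. A non-input node without predecessors computes a constant. Assigning threshold functions to the undefined nodes yields a *net*, and $Comp(F)$ is the set of functions computed by these nets.

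If $(u,v)$ is an edge, we say that $u$ *feeds* $v$ and that $v$ *reads* $u$. The *height* is the number of edges on a longest path.

**Definition 2** We write $\|F\|$ for the number of edges of $F$. We write $opt(F)$ for the minimum of $\|G\|$ over all architectures $G$ on the same inputs with $Comp(G)\supseteq Comp(F)$.

EDGE-OPTIMAL NET ARCHITECTURE
*Instance:* An architecture $F$, whose hardwired weights and thresholds are rational, and a positive integer $K$.
*Question:* Is $opt(F)\le K$?

The role of $F$ is only to describe a concept class, and any class with an efficient evaluation procedure can be described in this way.

**Lemma 1** *Given a boolean circuit $C(\pi,x)$, we can construct in polynomial time an architecture $F$ with boolean inputs $x$ such that $Comp(F)=\{C(\pi,\cdot)\mid \pi\}$.*

*Proof:* Hardwire the gates of $C$, and replace each bit of $\pi$ by an undefined node without predecessors. □

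Conversely, a threshold function of $t$ boolean variables can be written with integers of $O(t\log t)$ bits [Muroga, Toda, and Takasu 1961]. Nets with boolean inputs therefore have descriptions of polynomial length.

Hardwired nodes are of no use in a solution $G$. Call $G$ *plain* if every non-input node is undefined, has a predecessor, and has a path to the output. If $Comp(G)$ contains a nonconstant function, we can make $G$ plain without adding edges or losing functions. We make all non-input nodes undefined, delete those that do not reach the output, and absorb constant nodes into thresholds.

Our reductions are deterministic polynomial-time many-one reductions. Those in Sections 3 and 5 start from a sentence

$$\Phi=(\exists a)(\forall b)(\exists c)(\forall d)\ \neg\psi(a,b,c,d),$$

where $\psi$ is a CNF formula. Deciding the truth of $\Phi$ is $\Sigma_4^p$-complete [Stockmeyer 1977] [Wrathall 1977]. By adding unused variables, we may assume that $a,b,c,d\in\{0,1\}^k$, that $\psi$ has at most $k$ clauses, and that $k$ exceeds any given constant.

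## 3 Optimal Architectures for Boolean Inputs

In this section all inputs are boolean. We need a lower and an upper bound on the number of functions that nets can compute.

**Theorem 1** [Kahn, Komlós, and Szemerédi 1995, Section 4] *The number of threshold functions of $t$ boolean variables is $2^{t^2-t\log t\pm O(t)}$.*

The upper bound is the node-by-node count of Baum and Haussler [1989]. For a set $U$ of inputs, call a node *$U$-live* if it belongs to $U$ or is reachable from $U$.

**Lemma 2** *Let $\Omega$ be a nonempty set of input vectors that vanish outside $U$. For each non-input node $v$ of an architecture $G$, let $\lambda_v$ be its number of $U$-live predecessors. The logarithm of the number of restrictions to $\Omega$ of functions in $Comp(G)$ is at most*

$$\sum_v\bigl(1+\lambda_v\min\{\lambda_v,\log|\Omega|\}\bigr).$$

*Proof:* Fix the behavior of the nodes on $\Omega$ in topological order. Nodes that are not live are constant on $\Omega$. Node $v$ therefore applies a threshold function to a set of $J\le\min\{2^{\lambda_v},|\Omega|\}$ points in dimension $\lambda_v$. By [Cover 1965], it has at most $2\sum_{i\le\lambda_v}\binom{J-1}{i}\le 2J^{\lambda_v}$ possible behaviors. □

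We can now prove our main result.

**Theorem 2** *For boolean inputs, EDGE-OPTIMAL NET ARCHITECTURE is $\Sigma_4^p$-complete. Moreover, for each fixed $0<\epsilon<1$, it is $\Sigma_4^p$-hard to distinguish the following cases:*

1. *$Comp(F)\subseteq Comp(G)$ for some $G$ of height at most 5 with $\|G\|\le K$.*
2. *$opt(F)>K+K^{1-\epsilon}$.*

*Proof:* For membership, we may assume that $K<\|F\|$, and that $G$ has at most $K+1$ non-input nodes, all undefined. Then $opt(F)\le K$ if and only if

$$(\exists G,\ \|G\|\le K)(\forall f\in Comp(F))(\exists g\in Comp(G))(\forall x)\ \ f(x)=g(x).$$

All quantified objects have descriptions of polynomial length.

For hardness, we construct a concept class from $\Phi$. The wiring will determine $a$, the concept will determine $b$, the signs of the trained weights will determine $c$, and the input will determine $d$. Fix an integer $r\ge 7/\epsilon$, take $k$ sufficiently large in terms of $r$, and put

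$$m=3k,\qquad \Delta=k^r,\qquad M=10m\Delta,\qquad n=m^6\Delta,\qquad K_0=mn+5kM.$$

The inputs are:

- a block $X$ of $n$ bits and a block $Z$ of $M$ bits;
- $m$ blocks $Y_1,\dots,Y_m$ of $M$ bits each, whose members we call *tags*;
- $5k$ *control bits*, consisting of selectors $S=\{s_1,\dots,s_m\}$ and two vectors $e,d\in\{0,1\}^k$.

We also name the tag blocks $P_i$, $Q_{i,0}$, $Q_{i,1}$, for $1\le i\le k$. They are divided into $2k$ *groups*, namely the singletons $\{P_i\}$ and the pairs $\{Q_{i,0},Q_{i,1}\}$.

The class $\mathcal C$ consists of three kinds of concepts.

*Selections.* These are the functions $\bigvee_{j=1}^m(s_j\wedge h_j)$ of either of two types. In the first type, $h_1,\dots,h_{2k}$ are arbitrary threshold functions of $X\cup Z$, and the other $h_j$ are arbitrary threshold functions of $X$. In the second type, each $h_j$ is an arbitrary threshold function of $X\cup Y_j$.

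*Parities.* For every nonempty set of tags from distinct blocks, we include its parity. If some group contributes no tag to the set, we also include the parity of the set together with any one bit $z\in Z$.

*Tests.* For all $a,b\in\{0,1\}^k$ and all choices of bits $z\in Z$, $p_i\in P_i$, and $t_i\in Q_{i,a_i}$, we include

$$\bigl(z\wedge[p=e]\wedge\psi(a,b,e,d)\bigr)\oplus t_1\oplus\cdots\oplus t_k, \tag{1}$$

where $p=(p_1,\dots,p_k)$.

Each concept has a description of polynomial length, from which it can be evaluated in polynomial time. Let malformed descriptions denote the zero function, which is a selection. Lemma 1 then gives an architecture $F$ with $Comp(F)=\mathcal C$. We set $K=K_0+170k^2$.

We show that case 1 holds if $\Phi$ is true, and that $\Phi$ is true if $opt(F)\le K_0+\Delta$. This suffices, because $K=O(k^{r+7})$ and hence

$$K_0+\Delta\ge K+\Delta/2\ge K+K^{1-\epsilon}.$$

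($\Longrightarrow$) Let $a^*$ witness the truth of $\Phi$. The first layer of $G$ has a node $v(Y)$ for each tag block $Y$, which reads all of $X\cup Y$. The nodes $v(P_i)$ and $v(Q_{i,a_i^*})$ also read all of $Z$. Thus exactly one node of each group reads $Z$, and the layer uses $K_0$ edges.

Above it we place three layers of $3k$ nodes each, followed by the output node. Each of these nodes reads the control bits and all non-input nodes of earlier layers. They use at most $(9k+1)\cdot 17k\le170k^2$ edges. All non-input nodes are undefined.

For a selection, the first layer computes $h_1,\dots,h_m$ in a suitable order, and the upper layers compute the ANDs and the OR.

For a parity, each tag is copied by the node of its block. The bit $z$, if present, is copied by a node of an unused group. The parity of these at most $m$ bits is then computed by nodes testing whether at least $1,2,\dots,m$ of them are on, followed by an output node with alternating weights $\pm1$.

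For a test, $v(Q_{i,a_i})$ copies $t_i$ for each $i$. There are two cases.

*Case 1.* Suppose $a_j\ne a_j^*$ for some $j$. Then $v(Q_{j,a_j^*})$ is still unused and can copy $z$. Each $v(P_i)$ copies $p_i$. All the bits in (1) are now available to the upper layers.

*Case 2.* Suppose $a=a^*$. Choose $c$ such that $\psi(a,b,c,d)$ is false for all $d$. Let $v(P_i)$ compute $g_i=z\wedge[p_i\ne c_i]$, which is a conjunction of two literals. Whenever $\psi(a,b,e,d)$ holds, we have $e\oplus c\ne0$, so $g=e\oplus c$ holds exactly when $z=1$ and $p=e$. Therefore

$$z\wedge[p=e]\wedge\psi(a,b,e,d)=[g=e\oplus c]\wedge\psi(a,b,e,d).$$

In both cases, the second layer evaluates the clauses of $\psi$ and $2k$ clauses expressing the equality. The third layer forms the conjunction, and the fourth layer and the output node form the parity.

($\Longleftarrow$) Let $G$ be a plain architecture with $\mathcal C\subseteq Comp(G)$ and $\|G\|\le K_0+\Delta$. Call a non-input node *wide* if its indegree is at least $n/2$, and *narrow* otherwise. We first show that $G$ must resemble the architecture above.

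**Lemma 3** *The architecture $G$ has the following properties:*

1. *It has exactly $m$ wide nodes.*
2. *Every tag block contains a tag that feeds exactly one node, and that node is wide.*
3. *Some $z\in Z$ feeds at most $2k$ nodes, all of them wide.*

*Proof:* Put $D=2mM=20m^2\Delta$, so that $\|G\|\le mn+D$. There are at most $\|G\|\le2mn$ non-input nodes. As $k$ grows, both $m\log n$ and $mD^2/n=400\Delta/m$ are $o(\Delta)$.

We use three sets of inputs, each with an associated number:

$$\begin{aligned}
U_0&=X\cup S, & \sigma_0&=0,\\
U_1&=X\cup S\cup Z, & \sigma_1&=2kM,\\
U_2&=X\cup S\cup Y_1\cup\dots\cup Y_m, & \sigma_2&=3kM.
\end{aligned}$$

Let $\Omega_i$ consist of the input vectors that vanish outside $U_i$ and have exactly one selector on. Different tuples $(h_1,\dots,h_m)$ of functions of $U_i\setminus S$ give different functions on $\Omega_i$. By Theorem 1, the logarithm of the number of restrictions of selections to $\Omega_i$ is at least

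$$mn^2+2n\sigma_i-O(mn\log n). \tag{2}$$

*Step 1: the number of wide nodes.* Let $\delta_v$ be the indegree of $v$. Since $\log|\Omega_0|=n+\log m$, Lemma 2 and (2) give

$$\sum_v\delta_v\min\{\delta_v,n\}\ge mn^2-O(mn\log n)\ge mn^2-nD.$$

Hence $\sum_v\delta_v\ge mn-D$. Since also $\sum_v\delta_v\le mn+D$, subtraction gives

$$\sum_v\delta_v\max\{n-\delta_v,0\}\le2nD.$$

It follows that

$$\sum_{v\text{ narrow}}\delta_v\le4D,\qquad \sum_{v\text{ wide}}\max\{n-\delta_v,0\}\le4D. \tag{3}$$

Let $w$ be the number of wide nodes. Then $wn-4D\le mn+D$, so $w\le m$. By (3) there are at most $4D$ narrow nodes. The wide nodes and the inputs outside $X$ together number at most $m+(m+1)M+5k\le D$. Thus each node has at most $5D$ predecessors outside $X$, and

$$w(n+5D)\ge\sum_{v\text{ wide}}\delta_v\ge mn-5D.$$

Since $n>5mD$, we have $w=m$. This proves property 1. It also follows that each wide node has at least $n-9D$ predecessors in $X$.

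*Step 2: a sharper count.* Fix $i\in\{0,1,2\}$, and let $\lambda_v$ count the $U_i$-live predecessors of $v$. Let $E_i=\sum_{v\text{ wide}}\lambda_v$, which is the number of edges from $U_i$-live nodes to wide nodes. For wide $v$, Step 1 gives $|\lambda_v-n|\le9D$, and therefore

$$\lambda_v^2\le2n\lambda_v-n^2+81D^2.$$

By (3), the narrow nodes contribute at most $16D^2$ to $\sum_v\lambda_v^2$. Lemma 2 now bounds the quantity (2) by $2nE_i-mn^2+O(mn+mD^2)$. Dividing by $2n$, we get

$$E_i\ge mn+\sigma_i-O(m\log n+mD^2/n)\ge mn+\sigma_i-\Delta. \tag{4}$$

*Step 3: the remaining edges.* By (4), at most $3kM+2\Delta$ edges are not counted by $E_1$. These include all edges leaving tags. Each of the $3kM$ tags is itself a parity concept, so it has an outgoing edge. Set aside one such edge for each tag. At most $2\Delta$ uncounted edges remain, and we call them *stray*. In particular, at most $2\Delta$ tags feed more than one node, and at most $2\Delta$ bits of $Z$ feed a narrow node.

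A narrow node that is $U_1$-live is entered by a stray edge whose tail is $U_1$-live. A narrow node that is not $U_1$-live cannot be the output, so it is the tail of a stray edge. These edges are all distinct, so there are at most $2\Delta$ narrow nodes. Consequently, at most $m(5k+m+2\Delta)\le3m\Delta$ edges enter wide nodes from control bits and non-input nodes.

At most $mn$ edges go from $X$ to wide nodes. By (4) with $i=2$, at least $3kM-4m\Delta$ edges therefore go from tags to wide nodes. At most $3kM+2\Delta$ edges leave tags in all, so at most $(4m+2)\Delta$ tags feed a narrow node. The number of tags that feed a narrow node or feed several nodes is thus at most $(4m+4)\Delta<M$. This proves property 2.

By (4) with $i=0$, at least $mn-4m\Delta$ edges leave $X$. At least $3kM$ edges leave tags. Hence at most $2kM+(4m+1)\Delta$ edges leave $Z$. If property 3 failed, the number of edges leaving $Z$ would be at least

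$$(M-2\Delta)(2k+1)=2kM+(10m-4k-2)\Delta,$$

which is larger. □

*Continuation of the Proof of Theorem 2.* Choose a bit $z$ as in Lemma 3. From each tag block $Y$ choose a tag as in Lemma 3, and let $v(Y)$ be the node that it feeds. From now on we use only concepts formed from these chosen bits.

Consider any net on $G$. Suppose that an input $y$ feeds only $v$, and that flipping $y$ at some input vector changes the output. Then $v$ changes. No other predecessor of $v$ changes, because every path from $y$ begins with $v$. So the weight of $y$ is nonzero, and at this input vector $v$ equals $y$ or $1-y$, according to the sign of that weight. If flipping $y$ changes the output at *every* input vector, then $v$ computes $y$ or $1-y$ identically. In that case we say that $y$ *occupies* $v$.

In a net for the parity of two chosen tags, each tag occupies its node. One node cannot be occupied by two inputs. The nodes $v(Y)$ are therefore distinct, and so they are all of the wide nodes.

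Next fix a group, and take a net for the parity of $z$ and the chosen tags outside that group. All wide nodes outside the group are occupied by tags, so they do not change when $z$ is flipped. Since the output does change, $z$ must feed a node of the group. There are $2k$ groups and $z$ feeds at most $2k$ nodes. Hence there is a vector $a$ such that $z$ feeds exactly the nodes $v(P_i)$ and $v(Q_{i,a_i})$, for $1\le i\le k$.

We claim that $a$ witnesses $\Phi$. Given $b$, take a net on $G$ for the test (1). Let $\alpha_i$ and $\beta_i$ be the weights of $p_i$ and $z$ at $v(P_i)$. Define $c_i=0$ if $\alpha_i\beta_i\ge0$, and $c_i=1$ otherwise. Then

$$\alpha_i\beta_i(1-2c_i)\ge0\qquad\text{for all } i. \tag{5}$$

Suppose that $\psi(a,b,c,d)$ holds for some $d$. Consider an input vector with this $d$, with $z=1$, and with $p=e=c$. Flipping $z$ changes the output, and so does flipping any one $p_i$.

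Flip $z$, and look at the first non-input node in topological order that changes. It reads $z$, and its other predecessors are unchanged. It is not one of the nodes $v(Q_{i,a_i})$, since these are occupied by the tags $t_i$. So it is some $v(P_i)$, and adding $-\beta_i$ to its weighted sum changes its value.

Now flip $p_i$ instead. This also changes the value of $v(P_i)$, by adding $\alpha_i(1-2c_i)$ to the same weighted sum. Two increments that carry the same sum across the same threshold are nonzero and have the same sign. Thus $-\alpha_i\beta_i(1-2c_i)>0$, contrary to (5).

Hence $\psi(a,b,c,d)$ is false for all $d$, and $\Phi$ is true. □

**Corollary 1** *For boolean inputs, EDGE-OPTIMAL NET ARCHITECTURE is not in $\Pi_3^p$, unless the polynomial-time hierarchy collapses to its third level. The problem remains $\Sigma_4^p$-complete if the new architecture must have height at most $h$, for any fixed $h\ge5$.*

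*Proof:* Membership in $\Pi_3^p$ would give $\Sigma_4^p\subseteq\Pi_3^p$. The second statement follows from the two cases of Theorem 2, since height can be checked in polynomial time. □

## 4 Non-Optimal Architectures and Universal Nets

The first quantifier in Theorem 2 comes from choosing the wiring in advance. With boolean inputs, the designer can postpone this choice at a logarithmic cost. The next lemma uses the routing graph of Valiant's [1976] universal circuit, to which we add nodes of large indegree.

**Lemma 4** *For all $n,K\ge1$, there is an architecture with $n$ boolean inputs and $O((n+K)\log(n+K))$ edges that computes every function of these inputs having a net with at most $K$ edges.*

*Proof:* For $J$ a power of 2, we build a graph $R_J$ with $J$ sources and $J$ sinks that has two properties. First, source $i$ reaches sink $j$ only if $i<j$. Second, any set of pairs $(i,j)$ with $i<j$, with distinct first entries and distinct second entries, can be joined by node-disjoint paths.

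The graph $R_1$ has no edges. To build $R_J$, take two copies of $R_{J/2}$. For each $t$, the new sources $2t-1$ and $2t$ feed source $t$ of both copies, and sink $t$ of both copies feeds the new sinks $2t-1$ and $2t$. The new source $2t-1$ also feeds the new sink $2t$, which serves the pair $(2t-1,2t)$. The other pairs, mapped to $(\lceil i/2\rceil,\lceil j/2\rceil)$, form a bipartite multigraph of maximum degree 2. We split it into two matchings and route one through each copy. The graph $R_J$ has $O(J\log J)$ edges.

Take the least such $J\ge n+3K$. Merge source $j$ with sink $j$, and call the result *pole* $j$. Pole $j$ additionally reads the preceding $\min\{2^\nu,j-1\}$ poles, where $2^\nu$ is the largest power of 2 dividing $j$. For $j\le n$ it also reads input $j$. The output node reads all poles. This graph is acyclic and has $O(J\log J)$ edges. We leave all of its non-input nodes undefined.

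Now take a net with at most $K$ edges. We may assume that it is nonconstant and that all of its non-input nodes have predecessors. The first $n$ poles represent the inputs, and we place the other nodes in topological order. Suppose that the last pole used is $h$ and that the next node has indegree $\delta$. Choose $2^\nu\in[\delta,2\delta)$, and let $j$ be the least multiple of $2^\nu$ exceeding $h+\delta$. Pole $j$ represents the node, and the $\delta$ poles before it will hold copies of its predecessors. Since $j\le h+3\delta$, there are enough poles.

For each node of the net, list its representing pole and then the poles holding its copies, in increasing order. Join consecutive poles of every list by disjoint paths of $R_J$. Each node on such a path, other than the first, copies the node before it. Each representing pole applies the original threshold function to its copies, and the output node copies the appropriate pole. □

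**Theorem 3** *For boolean inputs, there are a constant $C$ and languages $L_3\in\Pi_3^p$ and $L_2\in\Pi_2^p$ such that, for all $F$ and all $K\ge2$,*

$$\begin{aligned}
opt(F)\le K&\ \Longrightarrow\ (F,K)\in L_3\ \Longrightarrow\ opt(F)\le CK\log K,\\
opt(F)\le K&\ \Longrightarrow\ (F,K)\in L_2\ \Longrightarrow\ opt(F)\le CK^2\log K.
\end{aligned}$$

*Proof:* Both languages accept if $K\ge\|F\|$, so assume otherwise. Call an input *relevant* if some function in $Comp(F)$ depends on it. Both languages require that at most $K$ inputs be relevant. This is a co-$\mathcal{NP}$ condition, and it holds when $opt(F)\le K$.

The language $L_3$ further requires that every $f\in Comp(F)$ have a net with at most $K$ edges. This is a $\Pi_3^p$ condition, and it also holds when $opt(F)\le K$. When both conditions hold, we set the irrelevant inputs to 0 and apply Lemma 4.

For $L_2$ we use the small-sample argument of Lipton and Young [1994]. By Lemma 2, nets with at most $K$ edges compute $2^{O(K^2)}$ functions of the relevant inputs. We require that, for every $f\in Comp(F)$ and every list of $C'K^2$ input vectors, some net with at most $K$ edges agree with $f$ on the list. Here $C'$ is a large constant. This is a $\Pi_2^p$ condition, and it holds when $opt(F)\le K$.

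Suppose that it holds, and fix $f$ and a distribution on the settings of the relevant inputs. By a union bound, some list of $C'K^2$ vectors refutes every such net whose error exceeds $1/3$. So some such net has error at most $1/3$. By the minimax theorem, there is a distribution on nets that errs with probability at most $1/3$ at each point. There are at most $2^K$ points, so by the Chernoff bound a majority of $O(K)$ nets computes $f$. This takes $O(K^2)$ edges, and Lemma 4 finishes the proof. □

In particular, distinguishing $opt(F)\le K$ from $opt(F)>CK\log K$ for boolean inputs is not $\Sigma_4^p$-hard, unless the hierarchy collapses.

## 5 Architectures for Real Inputs

A threshold unit cannot copy a real number, so the routing of Section 4 is not available for real inputs. We now show that all four quantifiers then survive a polynomial factor of slack. We begin with a standard geometric fact.

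**Lemma 5** *Let $A$ be an affine subspace of the input space, and let $\ell$ be a nonconstant affine function on $A$. If a net computes $[\ell\ge0]$ on $A$, then the input weights of some node act on the directions of $A$ as a nonzero multiple of the linear part of $\ell$.*

*Proof:* For each node and each setting of its non-input predecessors, the weighted sum minus the threshold is an affine function on $A$. If one of these finitely many functions is nonconstant and vanishes on the whole hyperplane $\ell=0$, it is a nonzero multiple of $\ell$, and we are done. Otherwise the hyperplane contains a point at which none of the nonconstant functions vanishes. Every node is constant near that point in $A$, although $[\ell\ge0]$ is not. □

To create a gap we encode assignments by an error-correcting code. The use of dispersers and list-decodable codes for gaps within the hierarchy goes back to Umans [1999] and Mossel and Umans [2002]. We use the following decoding algorithm.

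**Theorem 4** [Guruswami and Sudan 1999] *Given a set $L\subseteq\mathbb F_q^2$ and integers $\kappa\ge1$ and $t>\sqrt{\kappa|L|}$, we can list in time polynomial in $q$ and $\kappa$ all polynomials of degree at most $\kappa$ whose graphs contain at least $t$ points of $L$.*

**Theorem 5** *For real inputs, there is a constant $\epsilon>0$ such that it is $\Sigma_4^p$-hard to distinguish $opt(F)\le K$ from $opt(F)>N^\epsilon K$, where $N$ is the length of the instance.*

*Proof:* We again start from $\Phi$. Choose primes $q$ and $p$ with $(64k)^8\le q\le2(64k)^8$ and $32q^3\le p\le64q^3$. Put $\gamma=q^{1/4}$ and $\sigma=16\gamma q$, so that

$$\sigma\le\sigma^{3/2}=64q^{15/8}\le q^2/k.$$

Let $R=\mathbb F_q^2$. For $a\in\{0,1\}^k$, let $\Gamma(a)\subseteq R$ be the graph of the polynomial with coefficient vector $a$. It has $q$ points. Call $L\subseteq R$ *small* if $|L|\le q^2/k$. For small $L$, Theorem 4 with $\kappa=k-1$ and $t=q$ computes in polynomial time the list

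$$Dec(L)=\{a\mid\Gamma(a)\subseteq L\}.$$

Let $H$ be the incidence graph of the points and nonvertical lines of $\mathbb F_p^2$. It has $2p^2$ vertices and $T=p^3$ edges. We call its edges *links*, to distinguish them from the edges of a net. Since $H$ has no 4-cycle, any $s$ of its vertices span at most $s^{3/2}$ links [Kővári, Sós, and Turán 1954].

A *light variable* is a single input. A *heavy variable* is the sum of its own block of $M$ inputs, where $M$ is chosen below. There is one special heavy variable $x_0$. Each vertex $i$ of $H$ has a heavy variable $x_{i,r}$ and a light variable $y_{i,r}$ for every $r\in R$. There are also polynomially many control inputs, whose signs form a bit string.

A concept is specified by giving, for each link $\tau$, a small set $L_\tau$ and a vector $b_{\tau,a}$ for every $a\in Dec(L_\tau)$. The control string encodes a *query*. This consists of a link $\tau=ij$, a small set $L'$, and a vector $d_{a,c}$ for every $a\in Dec(L_\tau)$ and $c\in Dec(L')$. Lists are padded to a fixed polynomial length. The query is *valid* if it is well formed and

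$$\psi(a,b_{\tau,a},c,d_{a,c})\text{ holds for all } a\in Dec(L_\tau),\ c\in Dec(L').$$

For $h\in\{i,j\}$, the *active* variables of $h$ are the $x_{h,r}$ with $r\notin L_\tau$ and the $y_{h,r}$ with $r\notin L'$. The concept has value 1 exactly when all of the following hold:

1. The query is valid.
2. The active variables of $i$ have a common value $u_i$, and those of $j$ have a common value $u_j$.
3. $x_0+u_i+u_j\ge0$.

The first layer of $F$ is hardwired. It has a *sign node* for each control input, and a *comparison node* $[u\ge u']$ for each ordered pair of variables of the same vertex. It also has the nodes $[x_0+y_{i,r}+y_{j,r}\ge0]$ for all links $ij$ and all $r$. Since $L'\ne R$, a circuit of polynomial size can evaluate any concept from its specification and these nodes. We let malformed specifications denote the concept with all $L_\tau$ empty. The construction of Lemma 1 makes $Comp(F)$ exactly our class. We set $K=4qTM$.

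($\Longrightarrow$) Let $a^*$ witness $\Phi$. The architecture $G$ has the sign nodes and the comparison nodes. For each link $ij$ and each $r\in\Gamma(a^*)$, it has an undefined *main node* that reads the inputs of $x_0$, $x_{i,r}$, and $x_{j,r}$, and all light variables of $i$ and $j$. Given a concept, we set the $q$ main nodes of each link $\tau=ij$ as follows.

*Case 1.* Suppose that some $r\in\Gamma(a^*)$ is not in $L_\tau$. Its main node computes $[x_0+x_{i,r}+x_{j,r}\ge0]$. This decides condition 3 whenever condition 2 holds.

*Case 2.* Otherwise $a^*\in Dec(L_\tau)$. Choose $c$ such that $\psi(a^*,b_{\tau,a^*},c,d)$ is false for all $d$. The main nodes compute $[x_0+y_{i,r}+y_{j,r}\ge0]$ for the $q$ points $r\in\Gamma(c)$. A valid query on $\tau$ must have $c\notin Dec(L')$, so some $r\in\Gamma(c)$ lies outside $L'$. The node for this $r$ decides condition 3 whenever condition 2 holds.

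A boolean circuit can now check conditions 1 and 2 and select the right main node. Its size is bounded by a fixed polynomial in $k$ that does not depend on $M$. We complete $G$ with that many undefined nodes, each reading all earlier non-input nodes.

Consider the edges that enter these last nodes, the edges that enter sign nodes, and the edges from light variables to main nodes. Their number does not depend on $M$ or on $a^*$, and we define $M$ to be this number. The comparison nodes use at most $2p^2(2q^2)^2\cdot2M\le qTM/2$ edges. Therefore

$$\|G\|\le3qTM+qTM/2+M\le K.$$

($\Longleftarrow$) Suppose that $Comp(G)\supseteq Comp(F)$ and $\|G\|\le\gamma K=\sigma TM/4$, but that $\Phi$ is false. For each $a$, fix $b(a)$ such that for every $c$ some $d$ satisfies $\psi(a,b(a),c,d)$. We construct a concept that $G$ cannot compute.

Say that a node *covers* a heavy variable if it reads all $M$ of its inputs. Let $s_v$ be the number of heavy variables that $v$ covers, and let $s_{v,i}$ count those of vertex $i$. Then $\sum_vs_v\le\sigma T/4$. Call $v$ *large* if $s_v>\sigma$. There are at most $T/4$ large nodes.

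For each link $\tau=ij$ we form a set $\Lambda_\tau\subseteq R$. For each node $v$ that is not large, choose an endpoint $h\in\{i,j\}$ that minimizes $s_{v,h}$, and put into $\Lambda_\tau$ every $r$ for which $v$ covers $x_{h,r}$. Writing $V_t=\{i\mid s_{v,i}\ge t\}$, the total contribution of $v$ to all these sets is at most

$$\sum_{\text{links }ij}\min\{s_{v,i},s_{v,j}\}\le\sum_{t\ge1}|V_t|^{3/2}\le s_v^{3/2}\le\sqrt\sigma\,s_v.$$

Hence $\sum_\tau|\Lambda_\tau|\le\sigma^{3/2}T/4$, and $\Lambda_\tau$ is small for all but at most $T/4$ links. Let $L_\tau=\Lambda_\tau$ when this set is small, and $L_\tau=\emptyset$ otherwise. Let $b_{\tau,a}=b(a)$. Fix a net on $G$ that computes this concept.

Say that a node *belongs* to the link $ij$ if it covers $x_0$, and $i$ and $j$ are exactly the vertices on whose inputs it has some nonzero weight. Each node belongs to at most one link, and at most $\sigma T/4$ nodes belong to links. So at most $T/4$ links have more than $\sigma$ nodes, and at most $T/4$ links have a large node. We can therefore choose a link $\tau=ij$ such that $L_\tau=\Lambda_\tau$, at most $\sigma$ nodes belong to $\tau$, and none of them is large.

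For each node belonging to $\tau$ that has a nonzero weight on a light variable, choose one such variable $y_{h,r}$ and put $r$ into $L'$. Then $L'$ is small. By the choice of $b(a)$, the pair $(\tau,L')$ extends to a valid query. Fix the control inputs to encode this query, and let $A$ be the affine subspace on which condition 2 holds.

On $A$ the net computes $[x_0+u_i+u_j\ge0]$. Let $v$ be the node given by Lemma 5. We learn four facts about its weights by moving within $A$:

- Varying one input of $x_0$ shows that $v$ covers $x_0$.
- Varying one input of any variable that is neither $x_0$ nor active shows that its weight is zero.
- Raising one input of a heavy variable and lowering another by the same amount shows that their weights are equal.
- Varying $u_i$ or $u_j$ shows that $v$ has nonzero weight on an active variable of each of $i$ and $j$.

Thus $v$ belongs to $\tau$, and so it is not large. It has no nonzero weight on a light variable, since the choice of $L'$ would have made one such variable inactive. It therefore covers active heavy variables $x_{i,r}$ and $x_{j,r'}$, which means that $r,r'\notin L_\tau$. But the construction of $\Lambda_\tau=L_\tau$ includes $r$ or $r'$, a contradiction.

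Finally, $N\le q^{O(1)}$, so $\gamma\ge N^\epsilon$ for a constant $\epsilon>0$. □

## 6 Conclusions

For threshold nets with boolean inputs, fitting weights to a list of examples is complete for the first level of the polynomial-time hierarchy, whereas choosing the fewest edges for a succinctly given class is complete for the fourth. The effect of slack depends on the inputs. Boolean inputs can be rerouted by the weights, and a logarithmic factor then removes one quantifier. With real inputs, fourth-level hardness persists up to a small polynomial factor.

We have not determined whether the upper bounds of Theorem 3 are tight, and we prove no matching upper bound for real inputs. Our instances use hardwired nodes to describe the concept class, although the solutions need none. It would be interesting to classify the problem when the given architecture has no hardwired nodes, and also when the nodes compute continuous functions such as ReLUs.

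## Appendix

Lin and Vitter [1991] also define NET ARCHITECTURE NONCONTAINMENT, which asks whether $Comp(F_1)\not\subseteq Comp(F_2)$, and NET ARCHITECTURE INEQUIVALENCE, which asks whether $Comp(F_1)\ne Comp(F_2)$. They show that both are in $\Sigma_3^p$, without a matching lower bound. Here both architectures are part of the instance, so a direct encoding suffices.

**Theorem 6** *For boolean inputs, both problems are $\Sigma_3^p$-complete.*

*Proof:* Take a sentence $(\exists b)(\forall c)(\exists d)\,\psi(b,c,d)$, with $k$ variables in each block. The inputs are a vector $d$ and a number $i$ written in binary. For $1\le i\le k$, the functions $f_b$ and $g_{b,c}$ both output $b_i$. For other values of $i$, including $i=0$, the function $f_b$ outputs 0 and $g_{b,c}$ outputs $\psi(b,c,d)$.

Lemma 1 gives architectures with $Comp(F_1)=\{f_b\}$ and $Comp(F_2)=\{g_{b,c}\}$. We have $f_b=g_{b',c}$ if and only if $b=b'$ and $\psi(b,c,d)$ is false for all $d$. So the sentence is true exactly when $Comp(F_1)\not\subseteq Comp(F_2)$. For inequivalence, we follow Lin and Vitter and compare $F_2$ with an architecture for $Comp(F_1)\cup Comp(F_2)$. □

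## References

E. Baum and D. Haussler [1989]. "What Size Net Gives Valid Generalization?", *Neural Computation,* **1**, 151–160.

A. Blum and R. L. Rivest [1988]. "Training a 3-Node Neural Network is NP-Complete," *Proceedings of the First Workshop on Computational Learning Theory,* 9–18.

D. Buchfuhrer and C. Umans [2011]. "The Complexity of Boolean Formula Minimization," *Journal of Computer and System Sciences,* **77**, 142–153.

T. M. Cover [1965]. "Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition," *IEEE Transactions on Electronic Computers,* **14**, 326–334.

C. Grüne, B. Johannes, J. B. Orlin, and L. Wulf [2026]. "Completeness in the Polynomial Hierarchy and PSPACE for Many Natural Problems Derived from NP," arXiv:2602.12350.

V. Guruswami and M. Sudan [1999]. "Improved Decoding of Reed–Solomon and Algebraic-Geometry Codes," *IEEE Transactions on Information Theory,* **45**, 1757–1767.

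J. S. Judd [1988]. "On the Complexity of Loading Shallow Neural Networks," *Journal of Complexity,* **4**, 177–192.

J. Kahn, J. Komlós, and E. Szemerédi [1995]. "On the Probability That a Random ±1-Matrix Is Singular," *Journal of the American Mathematical Society,* **8**, 223–240.

T. Kővári, V. T. Sós, and P. Turán [1954]. "On a Problem of K. Zarankiewicz," *Colloquium Mathematicum,* **3**, 50–57.

S. Lee [2026]. "NP-Hardness of Minimizing Neurons in Two-Hidden-Layer ReLU Neural Networks," arXiv:2610.11313.

J.-H. Lin and J. S. Vitter [1991]. "Complexity Results on Learning by Neural Nets," *Machine Learning,* **6**, 211–230.

R. J. Lipton and N. E. Young [1994]. "Simple Strategies for Large Zero-Sum Games with Applications to Complexity Theory," *Proceedings of the 26th ACM Symposium on Theory of Computing,* 734–740.

E. Mossel and C. Umans [2002]. "On the Complexity of Approximating the VC Dimension," *Journal of Computer and System Sciences,* **65**, 660–671.

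S. Muroga, I. Toda, and S. Takasu [1961]. "Theory of Majority Decision Elements," *Journal of the Franklin Institute,* **271**, 376–418.

D. Myrisiotis [2026]. "The Complexity of ReLU Network Synthesis from a Parameter Multiset," arXiv:2611.04074.

M. Schaefer [1999]. "Deciding the Vapnik–Červonenkis Dimension is $\Sigma_3^p$-Complete," *Journal of Computer and System Sciences,* **58**, 177–182.

L. J. Stockmeyer [1977]. "The Polynomial-Time Hierarchy," *Theoretical Computer Science,* **3**, 1–22.

C. Umans [1999]. "Hardness of Approximating $\Sigma_2^p$ Minimization Problems," *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science,* 465–474.

C. Umans [2001]. "The Minimum Equivalent DNF Problem and Shortest Implicants," *Journal of Computer and System Sciences,* **63**, 597–611.

L. G. Valiant [1976]. "Universal Circuits (Preliminary Report)," *Proceedings of the 8th ACM Symposium on Theory of Computing,* 196–203.

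C. Wrathall [1977]. "Complete Sets and the Polynomial-Time Hierarchy," *Theoretical Computer Science,* **3**, 23–33.
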